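# When Is Directional Segregation Stable in a Bidirectional Pedestrian Cyclic Corridor? Long Waves and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether separating the two walking directions is compatible with stability in the two-lane cyclic corridor model of Braun and Bekiaris-Liberis, whose free-flow equilibria were observed numerically to be stable. When the two lanes of each corridor have the same pressure law and the same load, we prove that the linearized system is exponentially stable for all corridor lengths if and only if there is no segregation at all. One such corridor, however slightly segregated and lightly loaded, destabilizes any cycle containing it once it is long enough. For unequal lanes and nearly complete segregation, the same instability occurs whenever the lane pressures differ by a factor of at most $(3+\sqrt5)/2$. This constant is sharp for loads up to 96% of capacity. Both instabilities also hold for the nonlinear model. Finally, a local guidance law applied along the corridors stabilizes the linearization at every admissible equilibrium. It works by steering pedestrians toward the lane with the larger density excess.

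## I. Introduction

Keep-right markings are a common way of organizing pedestrian counterflow. Macroscopic models have been used to assess the benefit of such segregation [3] and to construct stationary lane patterns [4]. Braun and Bekiaris-Liberis [1] recently adapted the two-way multi-lane model of [2] to a cycle of corridors. In their model, pedestrians prefer the less crowded lane, while fixed markings sustain a prescribed, possibly segregated, equilibrium. They verify the Fattorini-Hautus condition with two guidance patches, which is one of the hypotheses of the feedback design in [8]. They also point out the interest of stable segregated equilibria and report that all their free-flow computations gave stable spectra. They do not prove a stability result.

Earlier work gives little reason to expect an instability in this regime. The known instability of two-way models comes from a loss of hyperbolicity [2], [5], which does not occur in free flow. With one species on two lanes, uniform states are stable under natural assumptions on the rates [6]; see also [7] for vehicular multi-lane models. To our knowledge, the stability of segregated equilibria with two directions in each lane has not been analyzed for this model.

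We show that segregation and crowd avoidance together amplify long waves. For equal and equally loaded lanes, every segregated state is unstable in a long corridor, whatever the exit fractions (Theorem 4.1). For nearly complete segregation, we give an explicit instability criterion, with a converse for homogeneous cycles at moderate load (Theorem 4.2). We then give a distributed guidance law that restores linear stability (Theorem 4.3). The growth is slow in our examples, which is consistent with the observations of [1].

The tools have classical origins. The long-wave expansion is the one used for relaxation systems [9], [10]. The passage to long bounded domains follows ideas of [11], [12], with a harmonic-function argument as in [13]. It requires a non-degeneracy property of the boundary conditions, which we prove for every cycle. The weighted energy follows the method of [14], and the nonlinear step follows Grenier [15].

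Section II recalls the model. Section III linearizes it and introduces the long-wave coefficients. The theorems are stated and proved in Section IV and illustrated in Section V. Section VI concludes.

*Notation.* We write $\mathbf 1=(1,1)^T$ and $\Sigma=\operatorname{diag}(1,-1)$, and identify a direction $\alpha\in\{+,-\}$ with $\pm1$. The corridor index is omitted when only one corridor is involved.

## II. Pedestrian Model

### A. Pedestrian Dynamics

The model is that of [1]. There are $N\ge2$ corridors $(0,L_e)$, indexed modulo $N$. In each one, $\rho_{k,\alpha}$ is the density in lane $k\in\{1,2\}$ and direction $\alpha$. Set
$$R_k=\rho_{k,+}+\rho_{k,-},\quad P_k=M_kR_k,\quad w_k=V-P_k,\quad \chi_k=1-R_k/\rho^\star,$$
and $f_{k,\alpha}=\alpha w_k\rho_{k,\alpha}$. The constants $V,M_{e,k},\rho^\star,\lambda_0,\theta$ are positive, and $V/(2M_{e,k})<\rho^\star$. The balance laws are
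$$\partial_t\rho_{1,\alpha}+\partial_xf_{1,\alpha}=-j_\alpha,\qquad \partial_t\rho_{2,\alpha}+\partial_xf_{2,\alpha}=j_\alpha. \tag{1}$$
The net transfer from lane 1 to lane 2 is
$$j_\alpha=\lambda_0\chi_2\,\sigma(\vartheta_\alpha)\rho_{1,\alpha}-\lambda_0\chi_1\,\sigma(-\vartheta_\alpha)\rho_{2,\alpha},\qquad \vartheta_\alpha=\frac{P_1-P_2+\eta_\alpha}{\theta}, \tag{2}$$
where $\sigma(\vartheta)=1/(1+\mathrm e^{-\vartheta})$ and $\eta_\alpha$ is the guidance.

### B. Junctions

Between corridors $e$ and $e+1$, a fraction $p_e\in(0,1]$ of each stream continues, and fixed arrivals $\bar g_{e,k,\alpha}\ge0$ are added:
$$\begin{aligned} f_{e+1,k,+}(t,0)&=p_ef_{e,k,+}(t,L_e)+\bar g_{e,k,+},\\ -f_{e,k,-}(t,L_e)&=-p_ef_{e+1,k,-}(t,0)+\bar g_{e,k,-}.\end{aligned} \tag{3}$$

### C. Equilibria and Assumptions

An equilibrium consists of densities that are constant in each corridor and satisfy (3), together with the unique nominal guidance $\bar\eta$ for which $j=0$. It does not depend on the lengths. The following assumption, which describes the admissible equilibria of [1], is in force throughout.

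**Assumption 2.1.** All equilibrium densities are positive, $P_{e,k}<V/2$ for all $e,k$, and $P_{\rm cyc}:=\prod_ep_e<1$.

From now on, $\rho_k=(\rho_{k,+},\rho_{k,-})^T$, $R_k$, $P_k$, $w_k$ and $\chi_k$ denote equilibrium values. The *state* of a corridor is $(M_1,M_2,\rho_1,\rho_2)$. It is

- *segregated* if $\rho_1$ and $\rho_2$ are not proportional;
- *balanced* if $M_1=M_2$ and $R_1=R_2$.

In a balanced corridor, $\bar\eta_\alpha=\theta\log(\rho_{2,\alpha}/\rho_{1,\alpha})$, so segregation is equivalent to $\bar\eta\neq0$. Repeating any free-flow state in all corridors gives an equilibrium, with $\bar g_{e,k,\alpha}=(1-p_e)w_k\rho_{k,\alpha}$. We call it *homogeneous*.

## III. Linearized System

### A. Linearized Dynamics

Set $D_k=\operatorname{diag}\rho_k$ and
$$a_k=\frac{P_k}{w_k}\in(0,1),\qquad b_k=\frac{R_k}{\rho^\star-R_k}+\frac{P_k}{\theta}>0.$$
The number $b_k$ measures crowd avoidance. Define
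$$Y_k=D_k^{-1}-\frac{a_k}{R_k}\mathbf 1\mathbf 1^T,\qquad H_k=D_k^{-1}+\frac{b_k}{R_k}\mathbf 1\mathbf 1^T,\qquad A_k=w_k\Sigma D_kY_k.$$
Both $Y_k$ and $H_k$ are positive definite, since $(\mathbf 1^Tz)^2\le R_k\,z^TD_k^{-1}z$. The matrix $A_k$ is the Jacobian of the flux in lane $k$.

At equilibrium, the two terms of (2) have the common value
$$\gamma_\alpha=\lambda_0\Big(\frac1{\chi_2\rho_{1,\alpha}}+\frac1{\chi_1\rho_{2,\alpha}}\Big)^{-1}.$$
The logarithm of their ratio is $\log(\rho_{1,\alpha}/\chi_1)-\log(\rho_{2,\alpha}/\chi_2)+\vartheta_\alpha$. Differentiating it, we obtain for the density perturbations $r_k$ and the input $u=\eta-\bar\eta$
$$\begin{gathered}\partial_tr_1+A_1\partial_xr_1=-j,\qquad \partial_tr_2+A_2\partial_xr_2=j,\\ j=\Gamma(H_1r_1-H_2r_2+u/\theta),\qquad \Gamma=\operatorname{diag}(\gamma_+,\gamma_-).\end{gathered} \tag{4}$$
Write $r=(r_1,r_2)$, $A=\operatorname{diag}(A_1,A_2)$, $Y=\operatorname{diag}(Y_1,Y_2)$ and $\phi=Ar$. Then (3) becomes
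$$\phi_{e+1}(0)=T_e\phi_e(L_e),\qquad T_e=\operatorname{diag}(p_e,p_e^{-1},p_e,p_e^{-1}). \tag{5}$$

### B. Abstract Formulation

For $u=0$, define the matrix $J$ by $Jr=(-j,j)$. Let $\mathcal Ar=-Ar'+Jr$ on the $H^1$ functions satisfying (5). This operator generates a $C_0$-semigroup on $\prod_eL^2(0,L_e;\mathbb C^4)$ and has compact resolvent [1, Section III and Appendix B]. Exponential stability refers to this space.

The matrix $YA$ is symmetric, so real solutions of (4) satisfy
$$\partial_t(r^TYr)+\partial_xQ=-2(Y_1r_1-Y_2r_2)^Tj,\qquad Q=r^TYAr=\sum_{k,\alpha}\frac{\alpha\,\phi_{k,\alpha}^2}{w_k\rho_{k,\alpha}}. \tag{6}$$
When a stream crosses junction $e$, its flux perturbation is multiplied by $p_e$, and its equilibrium flux $w_k\rho_{k,\alpha}$ is multiplied by at least $p_e$. Hence $\phi_{k,\alpha}^2/(w_k\rho_{k,\alpha})$ is multiplied by at most $p_e$. For some $c_0>0$, it follows that
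$$Q_{e+1}(0)-Q_e(L_e)\le-c_0(1-p_e)\big(|\phi_e(L_e)|^2+|\phi_{e+1}(0)|^2\big). \tag{7}$$

### C. Long Waves

Let $G_k=H_k^{-1}$. Direct computation gives $A_kG_k=\Sigma E_k$, where
$$G_k=D_k-\frac{b_k\,\rho_k\rho_k^T}{(1+b_k)R_k},\qquad E_k=w_k\Big(D_k-\frac{(a_k+b_k)\rho_k\rho_k^T}{(1+b_k)R_k}\Big). \tag{8}$$
These symmetric matrices have negative off-diagonal entries and positive row sums. So do $G=G_1+G_2$ and $E=E_1+E_2$. Therefore
$$A_0=\Sigma EG^{-1}$$
has negative determinant, and its eigenvalues satisfy $c_+>0>c_-$.

**Lemma 3.1.** For small $\nu$, system (4) with $u=0$ has two analytic families of solutions $\mathrm e^{s_\pm(\nu)t+\nu x}r_\pm(\nu)$, with
$$s_\pm(\nu)=-c_\pm\nu+d_\pm\nu^2+O(\nu^3).$$
For $c=c_\pm$, set $X_k=\Sigma E_k-cG_k$, and let $\mu$ and $\ell^T$ be right and left null vectors of $X_1+X_2$. Then
$$d_\pm=\frac{(\ell^TX_1)\,\Gamma^{-1}(X_1\mu)}{\ell^TG\mu}. \tag{9}$$

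*Proof.* Let $Sr=r_1+r_2$. We have $\operatorname{Ran}J=\ker S$ and $\ker J=\{(G_1\mu,G_2\mu):\mu\in\mathbb C^2\}$. These spaces are complementary, so $0$ is a semisimple double eigenvalue of $J$. The compression of $A$ to $\ker J$ is conjugate through $S$ to $A_0$, whose eigenvalues are simple. The reduction process [16, Section II.2.3] applied to $J-\nu A$ gives the analytic families.

Write $r_k=G_k\mu+\nu r_k^{(1)}+O(\nu^2)$. The first equation of (4) at order $\nu$, and the sum of both equations at order $\nu^2$, give
$$X_1\mu=-\Gamma\big(H_1r_1^{(1)}-H_2r_2^{(1)}\big),\qquad d_\pm G\mu+\sum_kX_kH_kr_k^{(1)}=0.$$
Multiply the second identity by $\ell^T$ and use $\ell^TX_2=-\ell^TX_1$. The denominator of (9) is nonzero because $c$ is simple. ∎

Thus $d_\pm$ are effective diffusion coefficients. To evaluate them, we use the following consequence of (8):
$$\begin{aligned}(X_k\mu)_\alpha&=\rho_{k,\alpha}\big[(\alpha w_k-c)\mu_\alpha-q_{k,\alpha}\,\rho_k^T\mu\big],\\ (\ell^TX_k)_\alpha&=\rho_{k,\alpha}\Big[(\alpha w_k-c)\ell_\alpha-\sum_{\alpha'}\ell_{\alpha'}q_{k,\alpha'}\rho_{k,\alpha'}\Big],\end{aligned}\qquad q_{k,\alpha}=\frac{\alpha w_k(a_k+b_k)-cb_k}{(1+b_k)R_k}. \tag{10}$$

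We call a corridor state *destabilizing* if the following holds for every equilibrium having this state in some corridor $e_\star$, and for all fixed lengths of the other corridors: there is $s_0>0$ such that the number of eigenvalues of $\mathcal A$ with $\Re s>s_0$ tends to infinity as $L_{e_\star}\to\infty$.

**Proposition 3.2.** A corridor state with $\min(d_+,d_-)<0$ is destabilizing.

**Proposition 3.3.** Suppose that $\mathcal A$ has an eigenvalue with positive real part. Then there is $\delta_0>0$ such that (1)–(3), with $\eta=\bar\eta$, has $C^1$ solutions that start arbitrarily $C^1$-close to the equilibrium and reach $L^2$-distance $\delta_0$ from it.

The proofs are given in Appendices A and C.

## IV. Main Results

**Theorem 4.1 (Balanced lanes).** Every balanced, segregated corridor state is destabilizing. If all corridors are balanced, the linearized system with $u=0$ is exponentially stable for all lengths if and only if no corridor is segregated.

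*Proof.* The stability statement is a case of Theorem 4.3 below. By Proposition 3.2, it remains to show that $\min(d_+,d_-)<0$ for a balanced, segregated state.

The two lanes share $w,R,\chi,a,b$. Choose units with $w=R=1$, and write
$$\rho_{k,\alpha}=\tfrac12(1+\alpha\Delta_k),\qquad \Delta_1=\Delta+\delta,\quad\Delta_2=\Delta-\delta,\quad\delta\ne0.$$
We describe a vector of $\mathbb R^2$ by the sum $m$ and the difference $n$ of its entries. In these coordinates,
$$A_k=\begin{pmatrix}-a\Delta_k&1\\1-a&0\end{pmatrix}. \tag{11}$$

We first compute $A_0$. For $\mu=(z+y,z-y)^T$, the vector $G_k\mu$ has coordinates
$$m_k=\frac{z+\Delta_ky}{1+b},\qquad n_k=\Delta_km_k+(1-\Delta_k^2)y.$$
The coordinates $m=m_1+m_2$ and $n=n_1+n_2$ of $G\mu$ therefore satisfy
$$\sum_k\Delta_km_k-\Delta m=\frac{2\delta^2y}{1+b}=\kappa(n-\Delta m),\qquad \kappa=\frac{\delta^2}{\delta^2+(1+b)(1-\Delta^2-\delta^2)}\in(0,1). \tag{12}$$
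Summing (11) over the lanes gives
$$A_0=\begin{pmatrix}-a\Delta(1-\kappa)&1-a\kappa\\1-a&0\end{pmatrix}.$$

Let $c$ be one eigenvalue and $c'$ the other. Normalize $\mu$ so that $G\mu$ has coordinates $(1,n_c)$, where $n_c=(1-a)/c$. Take for $\ell^T$ the linear form $cm+(1-a\kappa)n$. Then $\ell^TG\mu=c-c'$. The two numbers $n_c$ are the roots of
$$(1-a\kappa)n^2-a\Delta(1-\kappa)n-(1-a).$$
At $n=\Delta$, this polynomial equals $(1-a)(\Delta^2-1)<0$. Hence $\Delta$ lies between the roots, and
$$c\,(n_c-\Delta)>0. \tag{13}$$

We next compute the numerator of (9). Set $h_\alpha=(\rho_{1,\alpha}^{-1}+\rho_{2,\alpha}^{-1})^{-1}$ and $h=(h_+,h_-)^T$, so that $\gamma_\alpha=\lambda_0\chi h_\alpha$. Divide the first line of (10) by $\rho_{k,\alpha}$, subtract the two lanes, and use $X_2\mu=-X_1\mu$. This gives
$$(X_1\mu)_\alpha=-\frac{2\delta y}{1+b}\,h_\alpha\big(\alpha(a+b)-cb\big).$$
By (11),
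$$\ell^TX_1(H_1+H_2)=\ell^T(A_1-A_2)=-2a\delta c\,\mathbf 1^T.$$
Since $(H_1+H_2)h=(1+2b\,\mathbf 1^Th)\mathbf 1$, we obtain $\ell^TX_1=-2a\delta c\,h^T/(1+2b\,\mathbf 1^Th)$. Substituting in (9) and using (12) yields
$$d=\frac{2a\kappa\,c\,(n_c-\Delta)}{\lambda_0\chi\,(1+2b\,\mathbf 1^Th)}\cdot\frac{(a+b)(h_+-h_-)-bc\,(h_++h_-)}{c-c'}. \tag{14}$$

The first factor is positive by (13), and $c-c'$ has the sign of $c$. One of the two eigenvalues satisfies $c\,(h_+-h_-)\le0$. For that eigenvalue, the second factor is negative because $b>0$. ∎

The sign of $h_+-h_-$ is that of $\Delta$. Thus the long wave travelling against the overall majority is always amplified, and both long waves are amplified in the symmetric keep-right case $\Delta=0$. Since (9) is continuous, nearby unbalanced states are destabilizing too. These include states with $P_1\ne P_2$, as required by the main theorem of [1].

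We now allow unequal lanes. Fix $V,\rho^\star,\lambda_0,\theta$ and $M_k,R_k$, and let the two minority streams be small:
$$\rho_{2,+}=\varepsilon\chi_1\pi_+,\qquad\rho_{1,-}=\varepsilon\chi_2\pi_-,\qquad \pi_\pm>0,\quad\pi_++\pi_-=1. \tag{15}$$
Set
$$U_1=2P_1-P_2,\quad U_2=2P_2-P_1,\quad W_k=2V-3P_k,\quad \Theta_k=P_k^2+\frac{2b_k}{1+b_k}P_k(V-2P_k).$$

**Theorem 4.2 (Nearly complete segregation).**

(i) If $(U_1U_2)^2<\Theta_1\Theta_2$, there is $\varepsilon_0>0$ such that the state (15) is destabilizing for all $0<\varepsilon<\varepsilon_0$ and all $\pi_\pm$. The hypothesis holds whenever
$$\max\Big(\frac{P_1}{P_2},\frac{P_2}{P_1}\Big)\le\frac{3+\sqrt5}{2}. \tag{16}$$

(ii) Suppose that $(U_1U_2)^2>\Theta_1\Theta_2$ and
$$\chi_2|U_1|\le\chi_1W_1,\qquad\chi_1|U_2|\le\chi_2W_2. \tag{17}$$
Condition (17) is automatic if $P_1,P_2\le V/4$. Fix $N$, the $p_e$, and $\pi_\pm$ with $\Theta_1/U_1^2<\pi_+/\pi_-<U_2^2/\Theta_2$. Then, for all sufficiently small $\varepsilon>0$, the linearization at the homogeneous equilibrium (15), with $u=0$, is exponentially stable for all lengths.

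(iii) If $P_1,P_2\le2V/5$ and (16) fails, the hypotheses of (ii) hold for all sufficiently large $\theta$ and $\rho^\star$.

The constant in (16) is the square of the golden ratio. The bound $P_k\le2V/5$ means that the flow $w_kR_k$ is at most 96% of the lane capacity $V^2/(4M_k)$.

*Proof.* At $\varepsilon=0$, the matrices $G$ and $E$ are diagonal, $G_{11}=R_1/(1+b_1)$, and $c_+=V-2P_1$. For this wave we can take $\mu,\ell=(1,0)^T+O(\varepsilon)$, uniformly in $\pi_\pm$. Also at $\varepsilon=0$,
$$w_2-c_+=U_1,\qquad q_{1,+}R_1=P_1,\qquad q_{1,-}R_1=-\Theta_1/P_1.$$
Apply (10) in lane 2 for $\alpha=+$ and in lane 1 for $\alpha=-$. We find
$$\begin{aligned}(X_1\mu)_+&=-\rho_{2,+}\big(U_1+O(\varepsilon)\big),&(\ell^TX_1)_+&=-\rho_{2,+}\big(U_1+O(\varepsilon)\big),\\(X_1\mu)_-&=\rho_{1,-}\big(\Theta_1/P_1+O(\varepsilon)\big),&(\ell^TX_1)_-&=-\rho_{1,-}\big(P_1+O(\varepsilon)\big).\end{aligned}$$
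Moreover, $\gamma_+=\lambda_0\chi_1\rho_{2,+}(1+O(\varepsilon))$ and $\gamma_-=\lambda_0\chi_2\rho_{1,-}(1+O(\varepsilon))$. Formula (9), and its image under the exchange of lanes and directions, give
$$\begin{aligned}d_+&=\frac{\varepsilon(1+b_1)}{\lambda_0R_1}\big(\pi_+U_1^2-\pi_-\Theta_1+O(\varepsilon)\big),\\ d_-&=\frac{\varepsilon(1+b_2)}{\lambda_0R_2}\big(\pi_-U_2^2-\pi_+\Theta_2+O(\varepsilon)\big).\end{aligned}$$

Suppose that both leading terms are nonnegative for some $\pi_+\in[0,1]$. Then $\pi_+\pi_->0$, and multiplying the two inequalities gives $(U_1U_2)^2\ge\Theta_1\Theta_2$. Under the hypothesis of (i), the smaller leading term is therefore negative on $[0,1]$, uniformly by compactness. Proposition 3.2 applies.

Next,
$$U_1U_2=P_1P_2-2(P_1-P_2)^2.$$
Hence $|U_1U_2|\le P_1P_2$ is equivalent to $(P_1-P_2)^2\le P_1P_2$, which is (16). Since $\Theta_k>P_k^2$, this completes (i).

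If $P_1,P_2\le V/4$, then $\frac12<\chi_k<1$, $|U_k|\le V/2$ and $W_k\ge5V/4$, which gives (17). The stability claim in (ii) involves all frequencies and is proved in Appendix B.

For (iii), we have $|U_1U_2|>P_1P_2$ and $|U_k|<4V/5\le W_k$. It suffices to note that $\Theta_k\to P_k^2$ and $\chi_k\to1$ as $\theta,\rho^\star\to\infty$. ∎

**Theorem 4.3 (Stabilizing guidance).** Consider any equilibrium satisfying Assumption 2.1, and let $m_k=\mathbf 1^Tr_k$. Apply at every point of every corridor the guidance
$$u_+=u_-=-\theta\Big(\frac{a_1+b_1}{R_1}m_1-\frac{a_2+b_2}{R_2}m_2\Big). \tag{18}$$
Then (4), (5) is exponentially stable for all lengths. The conclusion remains true if $u=0$ in any of the corridors that are balanced and not segregated.

*Proof.* The feedback is bounded, so the closed loop is well posed, and it suffices to consider real classical solutions. We first show that, for some $c_1>0$,
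$$(Y_1r_1-Y_2r_2)^Tj\ge c_1|j|^2. \tag{19}$$
Under (18), $j=\Gamma(Y_1r_1-Y_2r_2)$, and (19) follows. In a balanced, unsegregated corridor with $u=0$, the two lanes have the same matrices and $\Gamma=\frac12\lambda_0\chi D_1$. The left side of (19) is then the quadratic form in $r_1-r_2$ with matrix
$$\tfrac12\lambda_0\chi\,Y_1D_1H_1=\tfrac12\lambda_0\chi\Big(D_1^{-1}+\frac{b-a-ab}{R}\mathbf 1\mathbf 1^T\Big).$$
This matrix is positive definite because $1+b-a-ab=(1-a)(1+b)>0$. So (19) holds here too.

Relabel the corridors so that $p_N<1$. Take weights $\psi_e(x)=\psi_e(0)\mathrm e^{-x}>0$. By (5), we can choose $\psi_2(0),\dots,\psi_N(0)$ successively so small that
$$(\psi\,\phi^TY\phi)_{e+1}(0)\le(\psi\,\phi^TY\phi)_e(L_e),\qquad e<N.$$
For small $\tau>0$, the functional
$$\mathcal L=\sum_e\int_0^{L_e}\big(r^TYr+\tau\psi_eQ\big)\,\mathrm dx$$
is equivalent to $\|r\|^2$. Differentiate it using (6) and
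$$\partial_tQ+\partial_x(\phi^TY\phi)=2\phi^TY\begin{pmatrix}-j\\j\end{pmatrix}.$$
The junction terms with $e<N$ are nonpositive. At junction $N$, the $O(\tau)$ term is absorbed by (7). The interior integrand is at most $-2c_1|j|^2-\tau c_2|r|^2+\tau C|r||j|$, with $c_2,C>0$. Young's inequality gives $\dot{\mathcal L}\le-c_3\mathcal L$ with $c_3>0$ when $\tau$ is small. ∎

The law (18) biases pedestrians toward the lane with the larger weighted density excess. This sign cannot be avoided among similar laws. In a balanced, segregated corridor, the feedback $u_\pm=K_0(m_1-m_2)$ only replaces $b$ by $b+K_0R/\theta$. The proofs of Proposition 3.2 and Theorem 4.1 apply as long as this number is positive. Stability at all lengths thus requires at least cancelling the pedestrians' crowd avoidance.

## V. Numerical Example

The numbers below are rounded evaluations of explicit formulas and are not used in any proof. We take $V=1.5$, $\rho^\star=6$, $\lambda_0=0.35$ and $\theta=1$, as in [1].

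The example of [1] has $M_1=0.2$, $M_2=0.3$, $\rho_1\approx(1.209,0.024)$ and $\rho_2\approx(0.028,1.423)$. Its pressure ratio is about $1.77$. For $c_+\approx1.015$, with $\mu_+=\ell_+=1$, we find
$$X_1\mu\approx(-0.0010,\,0.0199),\quad \ell^TX_1\approx(-0.0010,\,-0.0053),$$
together with $(\gamma_+,\gamma_-)\approx(0.0077,\,0.0063)$ and $\ell^TG\mu\approx0.838$. Hence $d_+\approx-0.020$. Similarly, $c_-\approx-0.660$ and $d_-\approx-0.008$. According to these values, the equilibrium of [1] becomes unstable when any one of its corridors is lengthened sufficiently.

For a balanced state with $\Delta=0$ and $\delta\neq0$, the unstable band is explicit. Set $\beta=b(1-\delta^2)$ and choose units with $w=R=\lambda_0\chi=1$. Denote half-sums of $(m_k,n_k)$ over the lanes by bars and half-differences by tildes. Plane waves satisfy
$$\begin{aligned}s\bar m+\nu(\bar n-a\delta\tilde m)&=0,& (s+1+\beta)\tilde m+\nu(\tilde n-a\delta\bar m)&=\delta\bar n,\\ s\bar n+\nu(1-a)\bar m&=0,&(s+1)\tilde n+\nu(1-a)\tilde m&=\delta\bar m.\end{aligned}$$
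With $\nu=i\xi$, elimination gives
$$\big(s^2+(1-a)\xi^2\big)\big((s+1)(s+1+\beta)+(1-a)\xi^2\big)=a\delta^2\xi^2\big((1-a)(s+1)^2-s^2\big).$$
By the Routh-Hurwitz criterion, there is a root with $\Re s>0$ exactly when
$$0<\xi^2<\xi_c^2=\frac{1-g}{a\big[1-g\delta^2(a+g(1-a))\big]},\qquad g=\frac2{2+\beta}.$$
If all $p_e=1$, a homogeneous cycle of total length greater than $2\pi/\xi_c$ thus has an unstable eigenvalue. By Hurwitz's theorem, it persists for sufficiently small exit fractions.

For $M_1=M_2=0.25$, $R=2$ and an 80/20 split in each lane, the critical length is about $34$ m. On a closed cycle of $50$ m, the growth rate is about $2.8\times10^{-4}\ \mathrm s^{-1}$. At these parameters, the instability concerns nearly closed cycles or very long corridors.

## VI. Conclusions and Future Works

Free flow does not guarantee stability in this model. With balanced lanes, any segregation is unstable in a long corridor. With nearly complete segregation, stability at all lengths requires one lane pressure to exceed the other by a factor greater than $(3+\sqrt5)/2$. For other states, (9) gives a sufficient test for instability, but we have no full classification. We have also not determined the pattern into which the instability develops. Finally, (18) acts along entire corridors, and its approximation by localized patches remains to be studied.

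## Appendix

### A. Proof of Proposition 3.2

Set $K_e(s)=(J_e-sI)A_e^{-1}$, $K=K_{e_\star}$ and $L=L_{e_\star}$. Eigenfunctions satisfy $\phi_e'=K_e(s)\phi_e$. Let $\mathcal T(s)$ be the product of the matrices $T_e$ and $\mathrm e^{L_eK_e(s)}$, $e\neq e_\star$ for the latter, that carries $\phi_{e_\star}(L)$ around the cycle to $\phi_{e_\star}(0)$. The eigenvalues of $\mathcal A$ are the zeros of $\det(I-\mathcal T(s)\mathrm e^{LK(s)})$.

*Step 1: structure at $s=0$.* We have $SK_e(0)=0$ and $ST_e=\operatorname{diag}(p_e,p_e^{-1})S$. Thus $\mathcal T(0)$ preserves $\ker S$, and
$$S\,\mathcal T(0)=\operatorname{diag}(P_{\rm cyc},P_{\rm cyc}^{-1})\,S. \tag{20}$$
On $\ker S$, write $\phi=(z,-z)$. In each corridor, $K_e(0)$ acts on $z$ as $-\Gamma(E_1^{-1}+E_2^{-1})\Sigma$, which has negative determinant. By (8),
$$E_1^{-1}+E_2^{-1}=\operatorname{diag}(F_+,F_-)+F_0\mathbf 1\mathbf 1^T,\qquad F_\pm,F_0>0.$$
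In the coordinates $(z_+,z_--z_+)$, the restrictions of $K_e(0)$ and $T_e$ are
$$\begin{pmatrix}-\gamma_+F_+&\gamma_+F_0\\\gamma_+F_++\gamma_-F_-&\gamma_-(F_-+F_0)-\gamma_+F_0\end{pmatrix},\qquad\begin{pmatrix}p_e&0\\p_e^{-1}-p_e&p_e^{-1}\end{pmatrix}.$$
The first matrix has positive off-diagonal entries, and the second is nonnegative. Hence $\mathcal T(0)|_{\ker S}$ is nonnegative and invertible. Also, $K(0)|_{\ker S}$ has eigenvalues $\nu_\uparrow>0>\nu_\downarrow$, and the left and right eigenvectors for $\nu_\uparrow$ are positive, by the Perron-Frobenius theorem. In this eigenbasis, the diagonal entry $\tau_\uparrow$ of $\mathcal T(0)|_{\ker S}$ is therefore positive.

Inverting the functions of Lemma 3.1 gives the two other eigenvalues of $K(s)$ near $s=0$:
$$\nu_\pm(s)=-\frac{s}{c_\pm}+\frac{d_\pm}{c_\pm^3}s^2+O(s^3). \tag{21}$$
Their eigenvectors are analytic, and at $s=0$ they are mapped by $S$ to eigenvectors of $A_0$. We obtain an analytic eigenbasis indexed by $\{\uparrow,\downarrow,+,-\}$, in which $\mathcal T(0)$ is block triangular. By (20), its $(+,-)$ block has determinant $1$, and its diagonal entry of index $-$ is
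$$\tau_-=P_{\rm cyc}+(P_{\rm cyc}^{-1}-P_{\rm cyc})\,\frac{c_+-(A_0)_{22}}{c_+-c_-}.$$
Diagonal dominance of $E$ and $G$ gives $(A_0)_{22}=-(E_{22}G_{11}-E_{12}G_{12})/\det G<0$. Hence $\tau_->0$.

*Step 2: expansion of the determinant.* Let $\mathcal T_{\mathcal I}$ be the principal minors of $\mathcal T$ in this basis, for $\mathcal I\subset\{\uparrow,\downarrow,+,-\}$. Then
$$\Phi_L:=\mathrm e^{-L(\nu_\uparrow+\nu_-)}\det(I-\mathcal T\mathrm e^{LK})=\sum_{\mathcal I}(-1)^{|\mathcal I|}\,\mathcal T_{\mathcal I}\,\mathrm e^{L\Psi_{\mathcal I}},\qquad\Psi_{\mathcal I}=\sum_{i\in\mathcal I}\nu_i-\nu_\uparrow-\nu_-.$$
We have $\Psi_{\mathcal I}(0)<0$ except in the following four cases.

| $\mathcal I$ | $\Psi_{\mathcal I}$ | $\Psi_{\mathcal I}'(0)$ | coefficient at $s=0$ |
|---|---|---|---|
| $\{\uparrow,-\}$ | $0$ | $0$ | $\tau_\uparrow\tau_-$ |
| $\{\uparrow,+,-\}$ | $\nu_+$ | $-1/c_+$ | $-\tau_\uparrow$ |
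| $\{\uparrow\}$ | $-\nu_-$ | $1/c_-$ | $-\tau_\uparrow$ |
| $\{\uparrow,+\}$ | $\nu_+-\nu_-$ | $1/c_--1/c_+$ | not needed |

Merge the terms with identical exponents and discard those whose coefficient vanishes identically. In the table, only the middle two exponents can coincide, and their coefficients have the same sign at $0$. So the exponents $0$, $\nu_+$ and $-\nu_-$ all survive, with coefficients that do not vanish near $0$.

For small real $s>0$, every exponent other than $0$ has negative real part. For small $s=i\omega\ne0$, (21) gives $\Re\nu_\pm=-d_\pm\omega^2/c_\pm^3+O(|\omega|^3)$. By hypothesis, one of $\nu_+$ and $-\nu_-$ has positive real part there. By continuity, there are a small $\omega_0>0$ and an angle $\varphi_0\in(0,\pi/2)$ such that this remains true at $\omega\mathrm e^{i\varphi_0}$ for all $\omega\in[\omega_0/2,\omega_0]$.

*Step 3: existence of zeros.* Fix such an $\omega$, and let $\mathcal U$ be a thin connected open neighborhood of the arc $\{\omega\mathrm e^{i\varphi}:0\le\varphi\le\varphi_0\}$. Suppose that $\Phi_L$ has no zero in $\mathcal U$ along a sequence $L\to\infty$. The functions $L^{-1}\log|\Phi_L|$ are then harmonic and uniformly bounded above on $\mathcal U$, and they tend to $0$ near the real end of the arc. By Harnack's inequality and unique continuation, they tend to $0$ throughout $\mathcal U$.

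All exponents are real at $0$, so distinct exponents have distinct real parts outside a nowhere dense set. Near the other end of the arc, choose a point where these real parts are distinct and no surviving coefficient vanishes. At that point, $L^{-1}\log|\Phi_L|$ tends to the largest real part, which is positive. This is a contradiction.

Hence $\mathcal U$ contains an eigenvalue for all large $L$. Arbitrarily many disjoint sets $\mathcal U$ fit in $\{\Re s>\frac14\omega_0\cos\varphi_0\}$, which proves the proposition. ∎

### B. Proof of Theorem 4.2(ii)

By the Gearhart-Prüss theorem [17, Theorem V.1.11], a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\{\Re s>0\}$. We verify this property. Set $\Lambda_+=\lambda_0\chi_1$, $\Lambda_-=\lambda_0\chi_2$ and $K(s)=(J-sI)A^{-1}$.

*Step 1: diagonalization on a strip.* The matrices $A$ and $J$ extend analytically to $\varepsilon=0$, where $j_+=-\Lambda_+r_{2,+}$ and $j_-=\Lambda_-r_{1,-}$. At $\varepsilon=0$, the subspace $\{r_{2,+}=r_{1,-}=0\}$ is invariant under $A$, $J$ and $T_e$. All three matrices are diagonal on this subspace and on the quotient. The eigenvalues of $K(s)$ are then
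$$\nu_1=\frac{-s}{V-2P_1},\quad\nu_2=-\frac{s+\Lambda_+}{w_2},\quad\nu_3=\frac{s}{V-2P_2},\quad\nu_4=\frac{s+\Lambda_-}{w_1}.$$
Fix $\tau>0$ so small that $\Re\nu_2<\Re\nu_1\le0\le\Re\nu_3<\Re\nu_4$ on $\Omega=\{0\le\Re s\le\tau\}$.

The only collision in $\Omega$ is $\nu_1=\nu_3$ at $s=0$. There, the reduction in Lemma 3.1 applies, analytically in $\varepsilon$, and $\nu_1(0)=\nu_3(0)=0$ for all small $\varepsilon$. At $s=\infty$, the matrix $K(s)/s$ is analytic in $1/s$. Its eigenvalues there are simple, because $U_1U_2\neq0$ makes the four eigenvalues $v_i$ of $A$ distinct.

Consequently, the eigenprojections of $K$ and the functions $\nu_i+s/v_i$ are analytic in $(s,\varepsilon)$ near the compact set $(\Omega\cup\{\infty\})\times\{0\}$. Applying the projections to the corresponding coordinate vectors gives a continuous eigenbasis.

*Step 2: signs.* The function $\Re\nu_1(i\omega)$ is even and vanishes at $\omega=0$. Hence $(1+\omega^{-2})\Re\nu_1(i\omega)$ is real-analytic in $(\omega,\varepsilon)$ for $\omega\in\mathbb R\cup\{\infty\}$. It vanishes at $\varepsilon=0$, so it equals $\varepsilon F(\omega)+O(\varepsilon^2)$ uniformly in $\omega$, with $F$ continuous.

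To compute $F$, fix $s=i\omega\ne0$. Then $\nu_1=i\xi+O(\varepsilon)$ with $\xi=-\omega/(V-2P_1)$. Normalize the plane wave by $r_{1,+}=1$, so that its other components are $O(\varepsilon)$. Up to $O(\varepsilon^2)$, the two minority equations of (4) and the sum of its two $+$ equations read
$$\begin{aligned}(\Lambda_++i\xi U_1)\,r_{2,+}&=\Lambda_+\rho_{2,+}(1+b_1)/R_1,\\(\Lambda_--i\xi W_1)\,r_{1,-}&=-\rho_{1,-}(i\xi P_1+\Lambda_-b_1)/R_1,\\ i\omega+\nu_1(w_1-M_1\rho_{1,+})&=i\xi\,(P_1r_{1,-}-U_1r_{2,+}).\end{aligned}$$
Take the real part of the last equation and use $P_1(P_1+b_1W_1)=(1+b_1)\Theta_1$. This gives
$$\Re\nu_1=-\frac{\varepsilon(1+b_1)\xi^2}{\lambda_0R_1(V-2P_1)}\left[\frac{\pi_+U_1^2}{1+\xi^2U_1^2/\Lambda_+^2}-\frac{\pi_-\Theta_1}{1+\xi^2W_1^2/\Lambda_-^2}\right]+O(\varepsilon^2).$$
By (17), the bracket is at least $(\pi_+U_1^2-\pi_-\Theta_1)/(1+\xi^2W_1^2/\Lambda_-^2)$. Therefore $\sup F<0$, and $\Re\nu_1\le0$ on the imaginary axis for small $\varepsilon>0$.

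The same inequality holds on $\Re s=\tau$ by continuity. It extends to $\Omega$ by the maximum principle for bounded harmonic functions. By symmetry, $\Re\nu_3\ge0$ on $\Omega$. By continuity, $\Re\nu_2<0<\Re\nu_4$ there.

*Step 3: the resolvent on the strip.* The equation $(sI-\mathcal A)r=g$ reads $\phi'=K(s)\phi+g$. In each corridor, integrate modes 1 and 2 from $x=0$, and modes 3 and 4 from $x=L_e$. Conditions (5) become a linear system for the $4N$ starting amplitudes. Its matrix depends continuously on $s$, $\varepsilon$ and the propagation factors $\zeta_{e,i}=\mathrm e^{\pm\nu_iL_e}$. By Step 2, $|\zeta_{e,i}|\le1$.

Treat the $\zeta_{e,i}$ as free variables in the closed unit disc. At $\varepsilon=0$, the system is block triangular by Step 1. Its diagonal blocks are four cyclic scalar recursions with loop gains $P_{\rm cyc}\prod_e\zeta_{e,i}$, of modulus less than $1$. The matrix is thus invertible on a compact parameter set. It remains uniformly invertible for $\varepsilon$ below a threshold independent of the lengths. For each fixed choice of lengths, variation of constants now bounds the resolvent on $\Omega$.

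*Step 4: the rest of the half-plane.* With $u=0$, we have
$$Y_1r_1-Y_2r_2=\Gamma^{-1}j-z\mathbf 1,\qquad z=\frac{a_1+b_1}{R_1}\mathbf 1^Tr_1-\frac{a_2+b_2}{R_2}\mathbf 1^Tr_2.$$
Completing the square bounds the right side of (6) by $\frac12(\gamma_++\gamma_-)z^2$. Since $\gamma_\pm=O(\varepsilon)$ and $r_k^TY_kr_k\ge(1-a_k)(\mathbf 1^Tr_k)^2/R_k$, this is at most $C\varepsilon\,r^TYr$, with $C$ independent of the lengths. By (7), the growth bound of the semigroup is less than $\tau$ for small $\varepsilon$. The resolvent is therefore also bounded on $\{\Re s\ge\tau\}$. ∎

### C. Proof of Proposition 3.3

We use the method of [15]. Take the exact flux perturbation $\phi$ as the unknown. The system becomes
$$\partial_t\phi+\mathsf A(\phi)\partial_x\phi=\mathsf S(\phi),$$
with smooth coefficients and with the linear conditions (5). Each lane block of $\mathsf A$ has simple nonzero eigenvalues, and (5) determines the incoming characteristic variables from the outgoing ones. Hence small $C^1$ data satisfying the compatibility conditions of orders zero and one give a $C^1$ solution, which persists while its $C^1$ norm stays small [18].

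Choose an eigenvalue $s_1$ whose real part exceeds half the spectral bound of $\mathcal A$. Let $\phi_{10}$ be its flux eigenfunction, taken real if $s_1$ is real, and set $\phi_{01}=\overline{\phi_{10}}$. For $z(t)=\varepsilon\mathrm e^{s_1t}$ and $n\ge2$, seek
$$\phi^{\rm app}=\sum_{1\le i+l<n}z^i\bar z^{\,l}\phi_{il}(x).$$
For integers $i+l\ge2$, matching powers gives a resolvent equation for $\phi_{il}$, with a smooth right side determined by lower-order terms. Its spectral parameter has real part $(i+l)\Re s_1$, which exceeds the spectral bound, so it has a unique solution. The resulting $\phi^{\rm app}$ is real and smooth and satisfies (5). It solves the equation up to a residual $\mathsf R=O(|z|^n)$ in $C^1$.

Take the initial datum $\phi^{\rm app}(0)+\psi_0$. Here $\psi_0=O(\varepsilon^n)$ in $C^1$ is chosen so that $\psi_0=0$ and $\psi_0'=-\mathsf A(\phi^{\rm app})^{-1}\mathsf R$ at all endpoints. At the endpoints, $\phi$ and $\partial_t\phi$ then agree initially with $\phi^{\rm app}$ and $\partial_t\phi^{\rm app}$, so the datum is compatible.

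The error $\psi=\phi-\phi^{\rm app}$ satisfies (5) and
$$\partial_t\psi+\mathsf A(\phi)\partial_x\psi=\mathsf S(\phi)-\mathsf S(\phi^{\rm app})-\big(\mathsf A(\phi)-\mathsf A(\phi^{\rm app})\big)\partial_x\phi^{\rm app}-\mathsf R.$$
Estimate $\psi$ and $\partial_t\psi$ along characteristics, and recover $\partial_x\psi$ from the equation. As long as $\|\phi\|_{C^1}$ and $\|\phi^{\rm app}\|_{C^2}$ stay below a fixed small constant, Gronwall's lemma gives
$$\|\psi(t)\|_{C^1}\le C_n\Big(\varepsilon^n\mathrm e^{C_0t}+\int_0^t\mathrm e^{C_0(t-t')}|z(t')|^n\,\mathrm dt'\Big),$$
with $C_0$ independent of $n$ and $\varepsilon$.

Fix $n$ with $n\Re s_1>C_0$. Then $\|\psi(t)\|_{C^1}\le C_n'|z(t)|^n$. By continuation, the solution exists and obeys this bound until $|z|=\delta_1$, for a small $\delta_1>0$ independent of $\varepsilon$. At that time,
$$\phi=2\Re(z\phi_{10})+O(\delta_1^2).$$
The first term has $L^2$ norm at least $c\,\delta_1$ with $c>0$: either $z$ and $\phi_{10}$ are real, or the real and imaginary parts of $\phi_{10}$ are linearly independent. Fixing $\delta_1$ small and letting $\varepsilon\to0$ proves the claim. ∎
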